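# Optimal Regret of Adaptive Sampling in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner samples pairs of nodes adaptively in a Stochastic Block Model with independent labels, cluster proportions $\boldsymbol\alpha$, and edge probabilities $p$ within clusters and $q$ across them, where $0<q<p\le 1/2$. We prove a non-asymptotic inequality, valid for every algorithm, between the number of samples taken across clusters and the amount of cluster structure learnt. When the parameters are known and $p-q\to0$, which includes all sparse models, a water-filling algorithm attains the resulting limits in two problems.

The first is online pair-matching. For any fixed $\boldsymbol\alpha$, we determine the optimal regret with its leading constant, provided that the effective number of matches per node is $o(n)$ and much larger than $1/KL(q,p)$, and that a fixed fraction of the total node capacity remains unused. With $K$ equally likely clusters, horizon $T$ and no capacity constraint, the regret is asymptotic to $(K-1)\sqrt{2T}/KL(q,p)$. The second problem is clustering with $K\to\infty$ clusters of comparable sizes and $K=o(n/\log^2n)$. Here we obtain the sharp budget for classifying any fixed fraction of the nodes. The lower bound rests on a supermartingale built from Hilbert functions of polynomial ideals.

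## 1 Introduction

Consider a Stochastic Block Model (SBM) with $n$ nodes and $K\ge2$ clusters. The labels $\sigma_v$ are independent, with law $\boldsymbol\alpha$, where $\alpha_1\ge\dots\ge\alpha_K>0$. In each of $T$ rounds, a learner selects a pair of nodes using its past observations. It then sees a fresh Bernoulli variable, with mean $p$ if the two labels agree and $q$ otherwise. Throughout, $0<q<p\le1/2$, the parameters are known and may depend on $n$, and
$$I=KL(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
A sample whose endpoints lie in different clusters is a *miss*. We write $R$ for the number of misses.

Yun and Proutière [1] characterized the budget needed to mis-classify only $s=o(n)$ nodes when $K$ is fixed. They proposed online optimization with adaptive sampling as the next problem. Its basic instance is *pair-matching* [2]: find as many edges as possible in $T$ rounds, sampling each pair at most once and each node at most $B$ times. The expected number of edges found is $pT-(p-q)\mathbb E[R]$, so $\mathbb E[R]$ is called the regret. Let $R^*$ be its minimum over all algorithms. In [2], $R^*$ is determined up to constant factors for two clusters of equal size.

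**Main results.** For $y\in[0,1)$, let $u(y)\in(0,\alpha_1]$ be the water level solving $\sum_k(\alpha_k-u)_+=y$. Define
$$C(x)=\int_0^x\Big(\frac{1-y}{u(y)}-1\Big)dy,\qquad \bar C(x)=\frac{C(x)}x,\qquad \bar C(0)=\frac1{\alpha_1}-1. \tag{1}$$
Since $1-y=\sum_k\min(\alpha_k,u(y))$, the integrand lies between $1/\alpha_1-1$ and $K-1$. We study two regimes.

**(M)** *Matching.* $K$ and $\boldsymbol\alpha$ are fixed. With $d=\min(B,\sqrt{2T})$ and $m=2T/d$, we have $dI\to\infty$, $d=o(n)$ and $m/n\to x\in[0,1)$.

**(C)** *Clustering.* Pairs may be sampled repeatedly, as in [1]. We have $K\to\infty$ and $K\log^2n=o(n)$, and all $K\alpha_k$ lie between two positive constants. The fraction $x\in(0,1)$ is fixed.

Suppose that $p-q\to0$. In regime (M) we prove
$$R^*=(1+o(1))\,\frac{m\,\bar C(x)}{I}. \tag{2}$$
Here $m$ is asymptotically the least number of nodes that can host $T$ admissible samples. The condition $dI\to\infty$ says exactly that the right side of (2) is $o(T)$.

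In regime (C) we prove that the least budget with which $xn$ nodes can be correctly classified with high probability (w.h.p.) is
$$T^*=(1+o(1))\,\frac{n\,C(x)}{I}. \tag{3}$$
As usual, the output is a partition into at most $K$ sets, scored under the best matching with the true clusters. The lower bounds in (2) and (3) do not need $p-q\to0$.

**Examples.** For equally likely clusters, $C(x)=(K-1)x$, and (2) reads
$$R^*\sim\frac{K-1}{KL(q,p)}\,\max\Big(\sqrt{2T},\frac{2T}B\Big).$$
In the same case, (3) says that the optimal error rate $1-TI/(nK)$ falls linearly with the budget. This contrasts with the exponential decay found in [1] for fixed $K$. For two unequal clusters, $C(x)=\alpha_2\log\frac{\alpha_1}{\alpha_1-x}$ up to $x=\alpha_1-\alpha_2$, and $C$ has slope 1 afterwards.

**Deriving fundamental limits.** In [1], every sample informs both of its endpoints, which saves a factor of two. This works because nearly all samples are taken after nearly all labels are known.

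Regret is incurred earlier, while labels are uncertain. A learner could sample pairs of uncertain nodes and hope to profit later from the correlations it has created. The usual argument, which reveals all labels but one, cannot rule this out. We show that such strategies gain nothing to first order. To do so, we regard labelings as points of $\mathbb C^n$ and log-likelihoods as orders of vanishing of polynomials. Sampling a pair then corresponds to multiplying or dividing by the equation of a hypersurface, whose effect on dimensions can be controlled.

**An explicit optimal strategy.** The algorithm first clusters a small reference set. It then compares each new node with its currently most plausible clusters, and abandons the node once all its unnormalized posterior weights have fallen to the water level. Where the optimal allocation of [1] is independent of the budget, this level depends on it through $x$.

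## 2 Related Work

Adaptive sampling in the SBM was studied in [3], and sharp recovery rates for general connectivity matrices with fixed $K$ were given in [1]. Recent work treats fixed-confidence clustering [4] and neighborhood queries [5].

Giraud, Issartel, Lehéricy and Lerasle [2] introduced pair-matching. They consider two clusters of size exactly $n/2$ with $p/q$ bounded, and prove that the optimal regret has order $T\wedge\big((\sqrt T\vee T/B)/s\big)$, where $s=(p-q)^2/(p+q)$. For more clusters they state conjectures. With independent labels, (2) gives the exact asymptotics for every fixed $K$ and $\boldsymbol\alpha$. We do not address their conjectured computational gap. The outline of our algorithm (cluster a kernel, screen new nodes, exploit) is theirs.

For exact clustering with a faulty oracle of bias $\delta$, the query complexity has order $n(K+\log n)/\delta^2$ when $n$ is large enough [6, 7]. These results hold up to constant factors, whereas (3) is a sharp trade-off between budget and error.

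Classifying one node against known references is a classical search problem. Sampling the most plausible alternative goes back to Feldman [8] and Zigangirov [9]. Abandoning a candidate as soon as a fresh one is better appears in [10]. Our contribution is the proof that arbitrary pairwise sampling does no better than these one-node rules.

The exact sequence behind Lemma 3 is standard in polynomial interpolation, where it underlies the Horace method [11]. Vanishing to high order is also a familiar combinatorial tool [12]. We know of no earlier published use of these tools to build a supermartingale for sequential inference. Our initialization follows Guédon and Vershynin [13].

## 3 Fundamental Limits

We measure what an algorithm has learnt by asking it to output a forest $F$ on the nodes. Let $F_{\rm in}$ and $F_{\rm out}$ be the numbers of edges of $F$ within and across clusters. For $x\in[0,1)$ and $\theta>0$, put $u=u(x)$ and
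$$\kappa=\frac{1-x}{u},\quad \Lambda=\sum_k\log_+\frac{\alpha_k}u,\quad \lambda=\frac{1+\theta\kappa}{1+\theta},\quad \Gamma=q\Big(\frac qp\Big)^\theta+(1-q)\Big(\frac{1-q}{1-p}\Big)^\theta .$$
Note that $1<\kappa\le K$ and $\kappa-1=C'(x)$.

**Theorem 1.** *Consider any randomized adaptive algorithm that takes $T$ samples, with repetitions allowed, and outputs a forest $F$. For all $n,K,T,\boldsymbol\alpha$, all $x\in[0,1)$, $\theta>0$ and $\eta\in(0,1)$,*
$$\log\mathbb E\Big[\Gamma^{-R}\,\lambda^{(1-\eta)F_{\rm in}}\,\eta^{F_{\rm out}}\Big]\le n\Big(\theta\big[(\kappa-1)x-C(x)\big]+\frac{\theta^2\Lambda^2}2\Big). \tag{4}$$

For small $\theta$, we have $\log\Gamma\approx\theta I$ and $\log\lambda\approx\theta(\kappa-1)$. So (4) says that a nearly correct forest with $xn$ edges costs about $nC(x)/I$ misses, however many samples are taken within clusters. At $x=0$ the right side is zero, so the bound does not weaken as $n$ grows.

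**Theorem 2.** *(i) In regime (M), $\liminf I R^*/m\ge\bar C(x)$.*

*(ii) In regime (C), let $T\le(1-\varepsilon)nC(x)/I$ for a fixed $\varepsilon>0$. Then every algorithm classifies at least $xn$ nodes correctly with probability at most $e^{-\Omega(n)}$.*

Theorem 1 is proved in Appendix A. Theorem 2 follows by extracting a nearly correct forest from the sampled pairs in case (i), and from the estimated clusters in case (ii). The details are in Appendix B.

We use the following elementary bounds, proved in Appendix C.1. The second holds for $\theta\le1$.
$$\frac{(p-q)^2}{2p}\le I\le\frac{2(p-q)^2}{p}\le1,\qquad 0\le\log\Gamma\le(\theta+4\theta^2)I,\qquad \sqrt{pq}+\sqrt{(1-p)(1-q)}\le e^{-I/16}. \tag{5}$$
By the last bound, the likelihood ratio test based on $t$ samples of one pair errs with probability at most $e^{-It/16}$.

## 4 The Water-Filling Search Algorithm

### 4.1 Algorithm and its optimality

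The Water-Filling Search (WFS) algorithm rests on a routine that compares a node with reference sets $\mathcal S_k$, $k\in\mathcal K$. The routine uses levels $u_j=\alpha_1e^{-jh}$, $0\le j\le J$, and has two modes.

- In *full* mode, $\mathcal K=[K]$. We fix $y\in(x,1)$ and $J$, and choose $h$ so that $u_J=u(y)$.
- In *single* mode, used only when $x=0$, we take $\mathcal K=\{1\}$ and $J=1$. We fix $h$ and put $y=\alpha_1-u_1$.

In both modes, $y=\sum_{k\in\mathcal K}(\alpha_k-u_J)_+$. To tolerate impure references, the routine works with $\bar p=p-\rho(p-q)$ and $\bar q=q+\rho(p-q)$, where $\rho\to0$. Then $\bar I=KL(\bar q,\bar p)\sim I$ (Appendix C.1).

---
**Algorithm 1** Search($v$), with at most $t_0$ samples per reference set

Set $W_k=0$ for all $k\in\mathcal K$. For $j=1,\dots,J$, and for each $k\in\mathcal K$ in turn, repeat the following while $\alpha_ke^{W_k}>u_j$:

- If $v$ has been sampled $t_0$ times with $\mathcal S_k$, **accept** $v$ in class $k$ and stop.
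- Otherwise sample $v$ with a node of $\mathcal S_k$. Add $\log(\bar p/\bar q)$ to $W_k$ if the outcome is 1, and $\log\frac{1-\bar p}{1-\bar q}$ if it is 0.

If all levels are completed, **discard** $v$.

---

For pair-matching, fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)x<y$. Put $\omega=dI$, $\rho=\omega^{-1/16}$ and
$$N=\Big\lceil\frac{\omega^{1/4}}I\Big\rceil,\quad t_0=\Big\lceil\frac{\omega^{1/8}}I\Big\rceil,\quad g=\Big\lceil\frac m{d\,\omega^{1/16}}\Big\rceil,\quad n'=\Big\lceil\frac{(1+\varepsilon)m}{yg}\Big\rceil .$$
Let $d'\sim d$ be the largest even integer not exceeding $d-Kt_0$.

---
**Algorithm 2** WFS for pair-matching

Form $g$ disjoint batches, each with $N$ kernel nodes and $n'$ candidates. In each batch:

1. **Kernel.** Sample all pairs of kernel nodes, and partition them into $\mathcal S_1,\dots,\mathcal S_K$ using Lemma 1.
2. **Screening.** Run Search on each candidate. Each reference is drawn uniformly among the nodes of $\mathcal S_k$ not yet paired with that candidate.
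3. **Exploitation.** In each accepted class with more than $d'$ nodes, sample the edges of a simple $d'$-regular graph.

Abort a batch if a reference is unavailable or a node would be sampled more than $d$ times. Stop once $T$ samples are taken. If the batches end earlier, complete with arbitrary admissible pairs.

---

**Theorem 3.** *Assume $p-q\to0$.*

*(i) In regime (M), for every $\delta>0$, the constants of WFS can be chosen so that $\limsup I\,\mathbb E[R]/m\le\bar C(x)+\delta$.*

*(ii) In regime (C), if $T\ge(1+\varepsilon)nC(x)/I$ for a fixed $\varepsilon>0$, the variant in Section 4.2.4 classifies at least $xn$ nodes correctly w.h.p.*

Theorems 2 and 3 together prove (2) and (3).

### 4.2 The steps of WFS and their analysis

The two lemmas below are proved in Appendix C.

#### 4.2.1 Clustering the kernel

**Lemma 1.** *Let $\boldsymbol\alpha$ be fixed and $NI\to\infty$. From one sample of each pair among $N$ nodes, a polynomial-time procedure returns a partition $\mathcal S_1,\dots,\mathcal S_K$ with the following property. With probability $1-e^{-\Omega(N)}$, after a relabeling of the clusters that preserves $\boldsymbol\alpha$, all sets have size $\Omega(N)$ and only $O(N/\sqrt{NI})$ nodes $v$ lie outside $\mathcal S_{\sigma_v}$.*

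#### 4.2.2 Screening one node

**Lemma 2.** *Suppose that, given $\sigma_v$ and the past, each sample of $v$ with $\mathcal S_k$ has mean at least $\bar p$ if $\sigma_v=k$, and at most $\bar q$ otherwise. Put $\varepsilon_0=K\sqrt{\alpha_1/u_J}\,e^{-\bar It_0/16}$.*

*(a) Given any label, $v$ is accepted in a wrong class with probability at most $\varepsilon_0$.*

*(b) Given $\sigma_v=k\in\mathcal K$, it is accepted in class $k$ with probability at least $(1-u_J/\alpha_k)_+-\varepsilon_0$.*

*(c) If $\sigma_v\sim\boldsymbol\alpha$, the expected number of misses is at most $\big(1+2(p-q)/h\big)c_*/\bar I$. Here $c_*=e^{2h}(C(y)+Kh)$ in full mode and $c_*=(1-\alpha_1)h$ in single mode.*

In full mode, $1-y=\sum_k\min(\alpha_k,u_J)$ lies between $u_J/\alpha_1$ and $Ku_J$. Hence
$$y\le Jh\le\log\frac{K\alpha_1}{1-y}.$$
In both regimes, $h$ is therefore bounded away from zero for fixed $J$, and can be made small by taking $J$ large. As $p-q\to0$, the bound in (c) is $(1+o(1))c_*/I$.

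#### 4.2.3 Proof of Theorem 3(i)

*Feasibility.* Since $m\ge d$, for large $n$ we have
$$d\le\min(m,\,d\omega^{1/16}/2)\le m/g\le d\omega^{1/16}.$$
Also $N=o(d)$. The batches thus use $(1+\varepsilon+o(1))m/y<n$ nodes. No pair is repeated, and no node is sampled more than $d\le B$ times within a batch.

The completion is always possible. At least $n-2T/B\ge n-m$ nodes are unsaturated. If all pairs among them had been sampled, we would have $n-m-1\le\min(B,\sqrt{2T})=d$, contrary to (M).

*Good batches.* Call a batch good if the event of Lemma 1 holds, the batch is not aborted, and Step 3 provides at least $T/g$ pairs. We ignore the stop at time $T$, which can only reduce the number of misses. We claim that a batch is good with probability $1-o(1/\omega)$. Note that $N\ge\omega^{1/4}$ and $n'\ge d\ge\omega$.

Condition on a kernel satisfying Lemma 1. Since $t_0=o(N)$, the fraction of wrong nodes among the references available to a candidate is always $O(\omega^{-1/8})\le\rho$. So Lemma 2 applies, with $\varepsilon_0=e^{-\Omega(\omega^{1/8})}$. Without the abort rule, the searches are independent.

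A candidate is sampled at most $Kt_0+d'\le d$ times. The screening load of a kernel node in $\mathcal S_k$ is dominated by a binomial variable with mean $n't_0/|\mathcal S_k|=o(d)$. Hence the abort probability is at most $Ne^{-\Omega(d)}$.

With probability $1-e^{-\Omega(n')}$, each class $k\in\mathcal K$ with $\alpha_k>u_J$ receives at least $(1-\varepsilon/2)(\alpha_k-u_J)n'$ nodes. This number exceeds $d'$. In full mode the reason is that $n'/d\to\infty$. In single mode it is that $(1-\varepsilon/2)yn'\ge m/g\ge d$. Step 3 then provides at least
$$(1-\varepsilon/2)(1+\varepsilon)\frac{md'}{2g}\ge \frac Tg$$
pairs for large $n$. This proves the claim.

*Regret.* Recall that $T/\omega=m/(2I)$. The misses come from four sources.

- The kernels cost at most $gN^2=O(\omega^{-1/2}m/I)$.
- A batch that is not good takes $O(T/g)$ samples and adds at most $T/g$ to the completion. The expected total is $o(T/\omega)=o(m/I)$.
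- Given a successful kernel, every miss in Step 3 involves a wrongly accepted node. The expected total is at most $gn'd\,\varepsilon_0=o(m/I)$.
- Given a successful kernel, Lemma 2(c) bounds the cost of screening. The expected total is at most $(1+o(1))gn'c_*/I$.

Therefore $\limsup I\,\mathbb E[R]/m\le(1+\varepsilon)c_*/y$. In full mode, take $y$ close to $x$, then $J$ large and $\varepsilon$ small. In single mode,
$$\frac{c_*}y=\frac{(1-\alpha_1)h}{\alpha_1(1-e^{-h})},$$
and we take $h$ and $\varepsilon$ small. In both cases the bound approaches $\bar C(x)$. ∎

#### 4.2.4 Many clusters: proof of Theorem 3(ii)

In regime (C), $C(x)=\Theta(K)$ and $C'\le K$. We can therefore fix $y>x$ and $J$ so that $c_*\le(1+\varepsilon/3)C(x)$ for all large $n$.

Take $N=\lceil\sqrt{nK}\rceil$ nodes and group them one at a time. Each is tested against one representative of every existing group, using $\lceil48\log n/I\rceil$ samples per test. W.h.p. all tests are correct, and the cost is $O(NK\log n/I)=o(nK/I)$.

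Since $N/K\gg\log n$, w.h.p. every cluster is represented, and all group sizes are within a factor $1+o(1)$ of their means. Number the groups by decreasing size. The $k$-th group then comes from a cluster of proportion $(1+o(1))\alpha_k$, uniformly in $k$. This discrepancy changes averages over the label only by a factor $1+o(1)$.

Run Search in full mode on every other node, with $\rho=0$ and $t_0=\lceil\sqrt K/I\rceil$, sampling the representatives repeatedly. Place discarded nodes arbitrarily, and stop if the budget is exhausted. Here $\varepsilon_0=o(1)$.

The searches are independent. Each takes at most $Kt_0$ samples, and on average at most
$$t_0+(1+o(1))c_*/I\le(1+\varepsilon/2)C(x)/I.$$
By Chebyshev's inequality, the budget is exceeded with probability $O(\sqrt K/n)$. By Lemma 2(b), each node is correctly accepted with probability at least $y-o(1)$. Hence at least $xn$ nodes are correct w.h.p. ∎

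## 5 Conclusion

In the two-parameter assortative SBM with $p-q\to0$, one water-filling function gives both the optimal regret of pair-matching and the optimal budget for partial recovery of many clusters. In these problems, comparing uncertain nodes with each other brings no first-order gain.

We have not determined the constant when $p-q$ stays bounded away from zero, although Theorems 1 and 2 still apply there. The case $d=\Theta(n)$, unknown parameters and general connectivity matrices are also not covered.

# Supplementary Material

Write $\nu(w)=\#\{k:\alpha_k>w\}$ and $S(w)=\sum_k\min(\alpha_k,w)$, so that $S'=\nu$. Substituting $y=1-S(w)$ in (1) gives
$$x=\int_{u(x)}^{\alpha_1}\nu(w)\,dw,\qquad C(x)=\int_{u(x)}^{\alpha_1}\nu(w)\,\frac{S(w)-w}{w}\,dw. \tag{6}$$

## A Proof of Theorem 1

All parameters of the theorem are fixed in this proof. We introduce a step $h>0$, unrelated to that of Section 4, and let it tend to zero at the end.

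**Labelings as points.** Fix integers $1\le M_k\le M$ and put $\beta_k=M_k/M$. Until the $\beta_k$ are chosen below, $\kappa$ stands for $\sum_k\beta_k$, and $\lambda=(1+\theta\kappa)/(1+\theta)$.

Let $Z_k\subset\mathbb C$ consist of $M_k$ distinct solutions of $\zeta^M=k$. Put $Z=\bigcup_kZ_k$, so that $|Z|=\kappa M$. Give each node $v$ a hidden uniform point $\xi_v\in Z_{\sigma_v}$. The vector $\xi\in Z^n$ has law $a(\xi)=\prod_va(\xi_v)$, where $a(\zeta)=\alpha_k/M_k$ on $Z_k$.

For a pair $\{v,w\}$, let $\chi(\xi)$ be the indicator that $v$ and $w$ have the same label. The polynomial $\ell=X_v^M-X_w^M$ has degree $M$. It vanishes at $\xi$ to order exactly $\chi(\xi)$, because $\xi_v\ne0$.

**The potential.** Let $\mathcal P_t$ be the space of complex polynomials in $X_1,\dots,X_n$ of total degree at most $t$, with $\mathcal P_t=\{0\}$ for $t<0$. For $\mu:Z^n\to\mathbb Z$, let $\mathcal J(\mu)$ be the ideal of polynomials vanishing to order at least $\mu(\xi)$ at every $\xi$. A value $\mu(\xi)\le0$ imposes no condition. With $z=e^{-\theta h/M}$, define
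$$H_t(\mu)=\dim\frac{\mathcal P_t}{\mathcal P_t\cap\mathcal J(\mu)},\qquad \Psi(\mu)=(1-e^{-h})\sum_{j\in\mathbb Z}e^{-hj}\sum_{t\ge0}(1-z)z^tH_t(\mu+j).$$
The series converges, since $H_t(\mu+j)$ is zero for $j\le-\max\mu$ and grows at most polynomially in $j$, uniformly in $t$. Shifting $j$ gives $\Psi(\mu+1)=e^h\Psi(\mu)$.

**Lemma 3 (one sample).** *For every $\mu$ and every pair, there is $b\in[0,\Psi(\mu)]$ such that for all $i\in\mathbb Z$,*
$$\Psi(\mu+i\chi)\le b\,e^{hi}+(\Psi(\mu)-b)\,e^{-\theta hi}.$$

*Proof.* Orders of vanishing add under multiplication, so $\ell f\in\mathcal J(\mu)$ if and only if $f\in\mathcal J(\mu-\chi)$. Hence the map $f\mapsto\ell f$ from $\mathcal P_{t-M}$ to $\mathcal P_t/(\mathcal P_t\cap\mathcal J(\mu))$ has rank $H_{t-M}(\mu-\chi)$. It follows that
$$H_t(\mu)-H_{t-M}(\mu-\chi)=\dim\frac{\mathcal P_t}{\ell\,\mathcal P_{t-M}+(\mathcal P_t\cap\mathcal J(\mu))}.$$
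The right side is nonnegative and nondecreasing in $\mu$. Summing over $t$ and $j$, the same holds for
$$\Theta(\mu)=\Psi(\mu)-e^{-\theta h}\Psi(\mu-\chi).$$
Moreover $\Theta(\mu+1)=e^h\Theta(\mu)$.

Put $c_i=\Theta(\mu+i\chi)$. Since $\chi\le1$, monotonicity gives $c_{i+1}\le e^hc_i$. Thus $c_i\le e^{hi}c_0$ for $i\ge0$, and $c_i\ge e^{hi}c_0$ for $i\le0$.

Let $b=c_0/(1-e^{-(1+\theta)h})\ge0$ and
$$s_i=e^{\theta hi}\Psi(\mu+i\chi)-b\,e^{(1+\theta)hi}.$$
Then $s_i-s_{i-1}=e^{\theta hi}(c_i-e^{hi}c_0)$. So $s_i\le s_0=\Psi(\mu)-b$ for every $i$, which is the stated inequality. Letting $i\to-\infty$ and using $\Psi\ge0$ shows that $s_0\ge0$. ∎

**Lemma 4 (the prior).** *Let $\mu_0(\xi)=\lfloor h^{-1}\log a(\xi)\rfloor$ and $\gamma_k=\alpha_k/\beta_k$. Then $\limsup_{h\to0}h^n\Psi(\mu_0)\le V^n$, where*
$$V=\sum_k\alpha_k\int_0^\infty\exp\Big(-s-\theta\sum_l\beta_l\big(s+\log(\gamma_l/\gamma_k)\big)_+\Big)ds.$$

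*Proof.* List the pairs $(\zeta,j)\in Z\times\mathbb Z_{\ge0}$ in nonincreasing order of the weight $a(\zeta)e^{-hj}$. Let entry $i\ge0$ have point $\zeta_i$ and weight $w_i$. Put $e_i(X)=\prod_{l<i}(X-\zeta_l)$.

If $\zeta$ occurs $j$ times among the first $i$ entries, then $(\zeta,j)$ has index at least $i$, so $a(\zeta)e^{-hj}\le w_i$. Thus $e_i$ vanishes at $\zeta$ to order at least $h^{-1}\log(a(\zeta)/w_i)$.

For $\mathbf b\in\mathbb Z_{\ge0}^n$, put $e_{\mathbf b}=\prod_ve_{b_v}(X_v)$ and $w_{\mathbf b}=\prod_vw_{b_v}$. The $e_{\mathbf b}$ with $|\mathbf b|\le t$ form a basis of $\mathcal P_t$. By the previous paragraph, $e_{\mathbf b}\in\mathcal J(\mu_0+j)$ whenever $e^{-hj}\ge w_{\mathbf b}$. Hence
$$H_t(\mu_0+j)\le\#\{\mathbf b:|\mathbf b|\le t,\ e^{-hj}<w_{\mathbf b}\}.$$
Summing over $t$ and $j$ gives $\Psi(\mu_0)\le\big(\sum_iz^iw_i\big)^n$.

For $\zeta\in Z_k$, the number of entries strictly heavier than $(\zeta,j)$ is at least $h^{-1}\sum_lM_l\big(hj+\log(\gamma_l/\gamma_k)\big)_+$. So $h\sum_iz^iw_i$ is at most the Riemann sum of step $h$ for $V$. The integrands are decreasing and integrable, so this sum converges to $V$. ∎

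**Lemma 5 (the output).** *For a forest $F$ with $|F|$ edges, let $\mathcal Y_F$ be the set of $\xi$ for which all edges of $F$ lie within clusters. For every $\mu$,*
$$\Psi(\mu)\ge\frac{e^{-h-\theta\kappa hn}}{(1-e^{-(1+\theta\kappa)h})^{n-|F|}\,(1-e^{-(1+\theta)h})^{|F|}}\sum_{\xi\in\mathcal Y_F}e^{h\mu(\xi)}.$$

*Proof.* Choose a root in each of the $n-|F|$ components, isolated nodes included. For a root $v$, let $G_v=\prod_{\zeta\in Z}(X_v-\zeta)$. For a node $v$ with parent $w$, let $G_v=X_v^M-X_w^M$. At each $\xi\in\mathcal Y_F$, these $n$ polynomials vanish, and their Jacobian is triangular with nonzero diagonal.

Let $E_\xi$ be the Lagrange polynomial, of degree at most $n|Z|$, equal to 1 at $\xi$ and 0 elsewhere on $Z^n$. We claim that the polynomials
$$E_\xi\prod_vG_v^{b_v},\qquad \xi\in\mathcal Y_F,\quad |\mathbf b|<\mu(\xi)+j,$$
are linearly independent modulo $\mathcal J(\mu+j)$.

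In a nontrivial combination, choose a term $(\xi,\mathbf b)$ with nonzero coefficient and with $r=|\mathbf b|$ minimal. Terms $(\xi',\mathbf b')$ with $\xi'\ne\xi$ or $|\mathbf b'|>r$ vanish at $\xi$ to order greater than $r$. The remaining terms have a nonzero leading form of degree $r$ at $\xi$, because the Jacobian is invertible. So the combination has order exactly $r<\mu(\xi)+j$ at $\xi$. This proves the claim.

The polynomial indexed by $(\xi,\mathbf b)$ has degree at most
$$D(\mathbf b)=n|Z|+|Z|\sum_{v\text{ root}}b_v+M\sum_{v\text{ not a root}}b_v.$$
By the claim, $H_t(\mu+j)$ is at least the number of $(\xi,\mathbf b)$ with $\xi\in\mathcal Y_F$, $D(\mathbf b)\le t$ and $|\mathbf b|<\mu(\xi)+j$. Summing over $t$ and $j$ gives
$$\Psi(\mu)\ge\sum_{\xi\in\mathcal Y_F}\sum_{\mathbf b}z^{D(\mathbf b)}e^{h(\mu(\xi)-|\mathbf b|-1)}.$$
The sum over $\mathbf b$ is a product of geometric series, which yields the lemma. ∎

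**Change of measure.** Let $\mathbb Q$ be the law under which the outcomes $Y_1,\dots,Y_T$ are i.i.d. Bernoulli$(q)$. Put $L(1)=p/q$ and $L(0)=(1-p)/(1-q)$. Then $\mathbb E_{\mathbb Q}L=1$ and $\mathbb E_{\mathbb Q}L^{-\theta}=\Gamma\ge1$.

Let $\chi_t$ be the indicator associated with the $t$-th sampled pair, and set
$$i_t=\big\lceil h^{-1}\log(\Gamma L(Y_t))\big\rceil,\qquad \mu_t=\mu_{t-1}+i_t\chi_t.$$
Under $\mathbb Q$, $i_t$ is independent of $(\mu_{t-1},\chi_t)$. It satisfies $\mathbb E_{\mathbb Q}e^{hi_t}\le e^h\Gamma$ and $\mathbb E_{\mathbb Q}e^{-\theta hi_t}\le\Gamma^{1-\theta}\le\Gamma$. Lemma 3 therefore gives
$$\mathbb E_{\mathbb Q}\Psi(\mu_T)\le(e^h\Gamma)^T\,\Psi(\mu_0). \tag{7}$$

Let $R(\xi)=T-\sum_t\chi_t(\xi)$, the number of misses if $\xi$ is the truth. Then
$$e^{h\mu_T(\xi)}\ge e^{-h}a(\xi)\,\Gamma^{T-R(\xi)}\prod_{t:\chi_t(\xi)=1}L(Y_t).$$
The product is the likelihood ratio of the transcript given $\xi$ with respect to $\mathbb Q$. Apply Lemma 5 to the left side of (7) and Lemma 4 to the right side. Multiplying by $h^n$ and letting $h\to0$, we obtain
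$$\mathbb E\big[\Gamma^{-R}\lambda^{|F|}\mathbb 1\{F_{\rm out}=0\}\big]\le\big((1+\theta\kappa)V\big)^n. \tag{8}$$
Both sides are continuous in $\boldsymbol\beta$, so (8) holds for all $\boldsymbol\beta\in(0,1]^K$.

**Water-filling.** Choose $\beta_k=\min(1,\alpha_k/u)$. Then $\gamma_k=\max(\alpha_k,u)$ and $\kappa=(1-x)/u$, as in the theorem. Write $\Lambda(w)=\sum_l\log_+(\alpha_l/w)$, so that $\Lambda=\Lambda(u)$. The substitution $w=\gamma_ke^{-s}$ gives
$$V=\int_u^{\alpha_1}\nu(w)e^{-\theta\Lambda(w)}dw+\kappa e^{-\theta\Lambda}\int_0^u(w/u)^{\theta\kappa}dw.$$
Using (6) and $e^{-s}\le1-s+s^2/2$ for $s\ge0$,
$$\begin{aligned}(1+\theta\kappa)V&\le\theta\kappa x+\int_u^{\alpha_1}\nu(w)e^{-\theta\Lambda(w)}dw+(1-x)e^{-\theta\Lambda}\\&\le1+\theta\kappa x-\theta\Big[\int_u^{\alpha_1}\nu(w)\Lambda(w)\,dw+(1-x)\Lambda\Big]+\frac{\theta^2\Lambda^2}2 .\end{aligned}$$
We have $S'=\nu$, $S(u)=1-x$, $\Lambda'(w)=-\nu(w)/w$ and $\Lambda(\alpha_1)=0$. Integrating by parts, the bracket equals $\int_u^{\alpha_1}\nu(w)S(w)\,dw/w$, which is $C(x)+x$ by (6). So the logarithm of the right side of (8) is at most the right side of (4).

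**Allowing wrong edges.** Delete each edge of $F$ independently with probability $\eta$, and apply (8) to the remaining forest $F'$. Given the labels and the transcript,
$$\mathbb E\big[\lambda^{|F'|}\mathbb 1\{F'_{\rm out}=0\}\big]=\eta^{F_{\rm out}}\big(\eta+(1-\eta)\lambda\big)^{F_{\rm in}}\ge\eta^{F_{\rm out}}\lambda^{(1-\eta)F_{\rm in}}.$$
This proves (4). ∎

## B Proof of Theorem 2

**Part (i).** It suffices to consider a subsequence along which $\mathbb E[R]=O(m/I)$. Let $\omega=dI$. After the algorithm ends, draw $s=\lceil m\sqrt\omega\rceil$ of its $T$ sampled pairs, uniformly with replacement. Add each one to $F$ unless its endpoints are already connected. Then
$$\mathbb E[F_{\rm out}]\le\frac sT\,\mathbb E[R]=O(m/\sqrt\omega)=o(m).$$

Fix $\varepsilon>0$ and suppose that currently $|F|\le(1-\varepsilon)m$. We claim that a component with $r$ nodes contains at most $(r-1)(d+1)/2$ sampled pairs. If $r\le d+1$, this holds because pairs are not repeated. Otherwise $m>d$, so $d=B$, and the count is at most $rd/2\le(r-1)(d+1)/2$.

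Hence at most $(1-\varepsilon)m(d+1)/2\le(1-\varepsilon/2)T$ sampled pairs lie inside components. The next draw thus enlarges $F$ with probability at least $\varepsilon/2$. As $s/m\to\infty$, w.h.p. the final forest has more than $(1-\varepsilon)m$ edges. Since $\varepsilon$ is arbitrary, $\mathbb E[F_{\rm in}]\ge(1-o(1))m$.

Jensen's inequality in (4), together with (5), gives for fixed $\theta\le1$ and $\eta$
$$(\theta+4\theta^2)I\,\mathbb E[R]\ge(1-\eta)m\log\lambda-n\Big(\theta[(\kappa-1)x-C(x)]+\frac{\theta^2\Lambda^2}2\Big)-o(m).$$
Divide by $\theta m$, let $n\to\infty$, and then let $\eta,\theta\to0$. If $x=0$, the term in $n$ is identically zero, and the limit is $\kappa-1=\bar C(0)$. If $x>0$, then $n/m\to1/x$, and the limit is $C(x)/x$. ∎

**Part (ii).** Let $\pi$ be the success probability. Choose a uniform center in each nonempty estimated cluster. Sample every other node $t_0=\lceil\sqrt K/I\rceil$ times with its center, and put this pair in $F$ if the likelihood ratio test favors $p$. Pad the run to exactly $T+nt_0$ samples. Since $C(x)=\Theta(K)$, for large $n$ we have $R\le(1-\varepsilon/2)nC(x)/I$.

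Condition on success. With probability at least $n^{-K}$, every estimated cluster that contains a correct node receives a correct center. By Markov's inequality, with conditional probability at least $1/2$, at most $2ne^{-\sqrt K/16}$ tests err. So with probability at least $\pi n^{-K}/2=\pi e^{-o(n)}$, we have $F_{\rm in}\ge xn-o(n)$ and $F_{\rm out}=o(n)$.

Apply (4) with $\theta=\eta/K$ for a small constant $\eta$. Since $u\ge(1-x)/K$, we have $\Lambda=O(K)$. Also $\theta(\kappa-1)-\eta^2/2\le\log\lambda\le\eta$. Restricting the expectation to the event above gives
$$\begin{aligned}\frac{\log\pi}n&\le(\theta+4\theta^2)(1-\varepsilon/2)C(x)-(1-\eta)x\log\lambda+\theta[(\kappa-1)x-C(x)]+O(\eta^2)+o(1)\\&\le-\frac{\varepsilon\eta}2\,\frac{C(x)}K+O(\eta^2)+o(1).\end{aligned}$$
For small $\eta$, this is eventually below a negative constant. ∎

## C Proof of Lemmas

### C.1 Elementary bounds

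We have
$$I=\int_q^p\frac{t-q}{t(1-t)}\,dt,$$
and the integrand lies between $(t-q)/p$ and $2(p-q)/p$. This gives the first part of (5).

For the second part, $\Gamma\ge1$ by Jensen's inequality. The variable $s=\log L(Y)$ is at least $-\log2$. So for $\theta\le1$,
$$e^{-\theta s}-1+\theta s\le\theta^2s^2\le4\theta^2(e^s-1-s).$$
Taking expectations under $\mathbb Q$ gives $\Gamma\le1+\theta I+4\theta^2I$.

For the third part,
$$1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\ge\frac{(\sqrt p-\sqrt q)^2}2\ge\frac{(p-q)^2}{8p}\ge\frac I{16}.$$

Finally, $t-\bar q\ge(1-\sqrt\rho)(t-q)$ whenever $t\ge q+\sqrt\rho(p-q)$. The integral formula then gives $(1-\sqrt\rho)(1-8\sqrt\rho)I\le\bar I\le I$ for small $\rho$.

### C.2 Proof of Lemma 1

Let $A$ be the observed adjacency matrix and $X^*_{vw}=\mathbb 1\{\sigma_v=\sigma_w\}$. Let $\hat X$ maximize $\sum_{v\ne w}(A_{vw}-\frac{p+q}2)X_{vw}$ over positive semidefinite matrices with unit diagonal and entries in $[0,1]$. Write $E=A-\mathbb E[A\mid\sigma]$, and let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm.

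Grothendieck's inequality (see [13]) states that $|\langle E,X\rangle|\le2\max_{s,t\in\{\pm1\}^N}s^\top Et$ for every positive semidefinite $X$ with unit diagonal. Since $Np\to\infty$, Bernstein's inequality and a union bound over the $4^N$ sign pairs show that this maximum is $O(N\sqrt{Np})$ with probability at least $1-e^{-N}$. By the optimality of $\hat X$,
$$\frac{p-q}2\|\hat X-X^*\|_1\le\langle E,\hat X-X^*\rangle=O(N\sqrt{Np}).$$
By (5), $\|\hat X-X^*\|_1=O(N^2/\sqrt{NI})$.

Choose $K$ rows of $\hat X$ as centers so as to minimize the total $\ell_1$ distance from each row to its nearest center. Exhaustive search is polynomial because $K$ is fixed. Choosing the most accurate row of each true cluster would cost at most $2\|\hat X-X^*\|_1$. So the matrix $\bar X$ of assigned centers satisfies $\|\bar X-X^*\|_1\le3\|\hat X-X^*\|_1$.

For any fixed $c>0$, all cluster sizes are within $cN$ of $\alpha_kN$ with probability $1-e^{-\Omega(N)}$. For $c\le\alpha_K/2$, rows of $X^*$ from different clusters are then at distance at least $\alpha_KN$.

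All but $O(N/\sqrt{NI})$ nodes satisfy $\|\bar X_v-X^*_v\|_1<\alpha_KN/2$. Two such nodes from different clusters have different centers. As there are $K$ clusters and $K$ centers, these nodes are partitioned correctly. If $c$ is small compared with the gaps between distinct values of $\alpha_k$, numbering the parts by decreasing size matches them to clusters of the right proportions. ∎

### C.3 Proof of Lemma 2

(a) Let $k\ne\sigma_v$, and let $W_k(t)$ be the value after $t$ samples with $\mathcal S_k$. By (5) applied to $(\bar p,\bar q)$, the process $\exp(W_k(t)/2+\bar It/16)$ is a supermartingale. Acceptance in class $k$ requires $e^{W_k(t_0)}>u_J/\alpha_1$. Markov's inequality and a union bound over $k$ give (a).

(b) Given $\sigma_v=k$, the process $e^{-W_k}$ is a nonnegative supermartingale. By the maximal inequality,
$$\mathbb P\big(\alpha_ke^{W_k}\text{ is ever}\le w\mid\sigma_v=k\big)\le\min(1,w/\alpha_k). \tag{9}$$
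The node can be discarded only if this event occurs with $w=u_J$. Together with (a), this gives (b).

(c) Consider level $j$ and an index $k\ne\sigma_v$. Samples with $\mathcal S_k$ are taken only if $\alpha_k>u_j$. The level starts with $\alpha_ke^{W_k}\le u_{j-1}$. Each sample has drift at most $-\bar I$, and lowers $W_k$ by at most $\log\frac{1-q}{1-p}\le2(p-q)$. So the net decrease of $W_k$ during the level is at most $h+2(p-q)$. By optional stopping, the expected number of these samples, given that the level starts, is at most $(h+2(p-q))/\bar I$. This proves the claim in single mode.

In full mode, (9) shows that level $j$ starts and $\sigma_v=i$ with probability at most $\min(\alpha_i,u_{j-1})$. It remains to bound
$$\sum_{j=1}^Jh\sum_{i\ne k}\min(\alpha_i,u_{j-1})\,\mathbb 1\{\alpha_k>u_j\}.$$
For $w\in[u_je^{-h},u_j]$, the inner sum over $(i,k)$ is at most $e^{2h}\nu(w)(S(w)-w)$. By (6), the whole expression is therefore at most
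$$e^{2h}\int_{u_Je^{-h}}^{\alpha_1}\nu(w)\frac{S(w)-w}w\,dw\le e^{2h}\big(C(y)+Kh\big).\qquad∎$$
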